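# Tuning One-Step Trading Heuristics under Transaction Costs: Tight Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Smith (2011) propose a one-step trading heuristic in which transaction costs are divided by a time-dependent constant, common to all assets. We determine how much can be achieved by tuning this schedule of divisors. We work in a mean-variance version of their model with $T$ periods, constant covariances, symmetric proportional costs and no portfolio constraints. A strategy is measured by its loss relative to frictionless trading.

The best possible worst-case ratio of heuristic loss to optimal loss is $2^{\sqrt{\log_2T}}$, up to powers of $\log T$. One randomized schedule attains this ratio in expectation for any number of assets and any forecasts. Conversely, there is a market with deterministic forecasts and $T^{o(1)}$ assets in which no schedule does better, and in which nonincreasing schedules lose a factor of nearly $T$. With random-walk forecasts and schedules fixed in advance, the best ratio is still $2^{\Theta(\sqrt{\log T})}$, for both the one-step and the rolling buy-and-hold heuristic. These lower bounds carry over to the original model with power utility and no short positions.

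In the mean-variance model, measuring costs from a suitably chosen earlier position reduces the ratio to $O(\log T)$. Our guarantees hold against a dual bound that reveals all future forecasts.

**Subject Classifications:** Dynamic Programming, Portfolio Optimization, Worst-Case Analysis

## 1. Introduction

An investor who faces transaction costs pays for a trade once and benefits from it for an uncertain length of time. With many assets, the dynamic program that resolves this tradeoff is generally out of reach. A common shortcut is to solve a single-period problem in which the cost is spread over an assumed holding period.

Brown and Smith (2011) study two versions of this shortcut. Their *modified one-step* strategy uses the frictionless continuation value and divides transaction costs by a time-dependent constant. Their *rolling buy-and-hold* strategy plans as though the position will be held for a given horizon. Using a divisor or horizon of six months, shortened near the terminal date, they find that both strategies are often close to optimal. Where a gap remains, they suggest that other scaling rules may help.

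In this paper, we ask how far that suggestion can go. We compare the loss of a heuristic, relative to frictionless trading, with the loss of an optimal strategy. The setting is the mean-variance model of §2, and the divisor is common to all assets. The table gives the worst-case ratios for the modified one-step strategy, omitting powers of $\log T$. All logarithms are to base 2.

| Schedule of divisors | General forecasts | Random-walk forecasts |
|---|---|---|
| Best nonincreasing schedule | at least $T$ | at least $T^{1/4}$ |
| Best schedule, lower bound | $2^{\sqrt{\log T}}$ | $2^{\frac12\sqrt{\log T}}$ |
| Ruler schedule of §3.2, upper bound | $2^{\sqrt{\log T}}$ | $2^{\sqrt{\log T}}$ |

In the lower bounds, the schedule may be chosen with full knowledge of the model. In the upper bounds, it depends only on $T$ and a random phase.

The rate comes from two opposing effects. A schedule with $L$ levels of aggressiveness leaves a gap of $T^{1/L}$ between some pair of time scales, and errors can persist across that gap. Adding levels closes the gaps, but each new level may hedge the side effects of all the earlier trades, doubling the cost. The factors $T^{1/L}$ and $2^L$ balance at $L=\sqrt{\log T}$.

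Much of the related portfolio literature is asymptotic or numerical. Muhle-Karbe, Reppen and Soner (2017) survey small-cost expansions, and Mei and Nogales (2015) evaluate quadratic-programming heuristics against dual bounds. We know of no earlier worst-case analysis of the schedule of divisors.

The closest guarantees come from convex function chasing, which includes our model. With $n$ assets, Sellke (2020) obtains ratio $n$ for any norm. He and Argue, Gupta, Guruganesh and Tang (2020) obtain $O(\sqrt{n\log T})$ for Euclidean costs. Argue, Gupta and Guruganesh (2020) remove the dependence on $n$ at the price of a power of the condition number. Goel et al. (2019) show that a regularized greedy rule with constant weights is optimal when movement costs are squared distances. Our guarantees depend on neither the dimension nor the condition number. They use the fact that the covariance matrix does not change.

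Several ingredients have precedents. With a fixed target and growing divisors, the one-step rule is the hierarchical decomposition of Tadmor, Nezzar and Vese (2004); Rebegoldi and Rondi (2025) show that such decompositions can fail to converge. Our doubling mechanism resembles the failure of greedy online matching (Kalyanasundaram and Pruhs 1993). Ruler-like sequences appear in restart rules (Luby, Sinclair and Zuckerman 1993) and step-size schedules (Altschuler and Parrilo 2023). The example in §5 uses a halving argument in the spirit of Imase and Waxman (1991).

We describe the model in §2 and the heuristics in §3. The lower bounds are in §4, and §5 considers the dual bound. Proofs are in the appendix.

## 2. The Portfolio Model

There are $n$ risky assets and trading periods $t=1,\dots,T$. A *market* consists of a positive definite matrix $Q$ and a process of *targets* $\theta_t\in\mathbb R^n$ with finitely many possible paths. The matrix $Q$ is risk aversion times the covariance of returns. The target is the frictionless optimal position implied by the current return forecast. Write $\langle v,w\rangle=v'Qw$ and $\|v\|^2=\langle v,v\rangle$.

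The investor observes $\theta_t$ and then chooses a position $x_t$. We measure positions from the initial portfolio and set $x_0=\theta_0=0$. The *loss* is

$$\sum_{t=1}^T\Big(\tfrac12\|\theta_t-x_t\|^2+\kappa(x_t-x_{t-1})\Big).\tag{1}$$

We call the two terms tracking loss and trading cost. This is the shortfall in a mean-variance objective like that of Gârleanu and Pedersen (2013), with proportional costs. Our upper bounds allow $\kappa$ to be any norm. Our lower bounds all use $\kappa(a)=\sum_i|a_i|$.

Let $\Lambda^*$ be the least expected loss of a nonanticipative strategy. Let $\Lambda^F$ be the least expected loss when all targets are revealed in advance. This *foresight bound* is an information relaxation in the sense of Brown, Smith and Sun (2010), and $\Lambda^F\le\Lambda^*$. It can be estimated by solving one convex program per simulated path. Unlike the relaxation in Brown and Smith (2011), it reveals forecasts but not realized returns.

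## 3. Heuristic Trading Strategies

### 3.1. One-Step and Rolling Buy-and-Hold Strategies

A *schedule* is a sequence $h=(h_1,\dots,h_T)$ of divisors in $[1,\infty]$. The modified one-step strategy is

$$x_t=\arg\min_x\Big\{\tfrac12\|\theta_t-x\|^2+\frac{\kappa(x-x_{t-1})}{h_t}\Big\}.\tag{2}$$

We write $\Lambda(h)$ for its expected loss. Brown and Smith's base case is the nonincreasing schedule $h_t=\min(6,T-t+1)$. With one asset, $Q=1$ and unit cost, (2) makes the smallest trade that brings the position within $1/h_t$ of the target.

The rolling buy-and-hold strategy with horizon $h_t\in\{1,\dots,T-t+1\}$ minimizes

$$\kappa(x-x_{t-1})+\mathbb E_t\sum_{s=t}^{t+h_t-1}\tfrac12\|\theta_s-x\|^2.$$

If $\theta$ is a martingale, the expectation equals $\frac{h_t}2\|\theta_t-x\|^2$ plus a constant, so this strategy coincides with (2).

The next result connects these definitions to the original expected-utility model.

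**Proposition 3.1. *Embedding in the utility model.*** *Fix a market with $\kappa(a)=\sum_i|a_i|$ and a relative risk aversion $\gamma>0$. There is a family of Brown–Smith markets, indexed by $\rho>0$, with $n$ risky assets, $T$ trading periods, power utility, no short positions and a common proportional cost rate, for which the following holds. As $\rho\to0$, the expected utility shortfall from the frictionless optimum, divided by a fixed multiple of $\rho^2$, converges to:*

1. *$\Lambda^*$ for the optimal strategy;*
2. *$\Lambda(h)$ for the modified one-step strategy, uniformly in $h$;*
3. *$\Lambda(h)$ for the rolling buy-and-hold strategy, if $\theta$ is a martingale.*

Thus the lower bounds of §4 also hold in the original model. Our upper bounds are statements about (1).

### 3.2. Ruler Schedules

Given integers $B\ge2$ and $L\ge1$ with $B^L\ge T$, draw a phase $u$ uniformly from $\{0,\dots,B^{L-1}-1\}$, independently of the market. The *level* $\nu(t)$ of period $t$ is the largest $j\le L-1$ such that $B^j$ divides $t+u$. High levels are rare and evenly spaced, like the long marks on a ruler.

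**Proposition 3.2. *Performance of the ruler schedule.*** *Let $T\ge2$, $L=\lceil\sqrt{\log T}\rceil$ and $B=2^L$. In every market, with expectations taken over the phase:*

1. *The schedule $h_t=(2B)^{\nu(t)}$ satisfies*
$$\mathbb E\,\Lambda(h)\le (L+2)^2\,2^{L-1}\,\Lambda^F.$$
2. *If each level is lowered just enough to make $h_t\le T-t+1$, then*
$$\mathbb E\,\Lambda(h)\le (L+2)^2\,2^{2L-1}\,\Lambda^F.$$
*For martingale targets, this is a guarantee for a rolling buy-and-hold strategy.*

In any given market, some fixed phase does at least as well as the average.

## 4. Limits on Tuning the Heuristics

### 4.1. Lower Bounds

Our main result shows that part 1 of Proposition 3.2 cannot be improved by more than a power of $\log T$. Throughout this section, $c_0>0$ is an absolute constant and $T$ is sufficiently large.

**Proposition 4.1. *A market that defeats every schedule.*** *There is a market with $T^{o(1)}$ assets and deterministic targets in which:*

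1. *Every schedule satisfies*
$$\frac{\Lambda(h)}{\Lambda^*}\ge c_0\,\frac{2^{\sqrt{\log T}}}{\log^8T}.$$
2. *Every nonincreasing schedule satisfies $\Lambda(h)/\Lambda^*\ge c_0T/\log^8T$.*

Because the targets are deterministic, part 1 also covers divisors chosen at random or in response to the current position.

This example uses temporary movements in the targets, which a rolling buy-and-hold investor would foresee. The next example has no such movements.

**Proposition 4.2. *Random-walk targets.*** *There is a market with $T^{o(1)}$ assets, whose targets have independent, identically distributed, symmetric increments, in which:*

1. *Every schedule satisfies*
$$\frac{\Lambda(h)}{\Lambda^*}\ge c_0\,\frac{2^{\frac12\sqrt{\log T}}}{\log^4T}.$$
2. *Every nonincreasing schedule satisfies $\Lambda(h)/\Lambda^*\ge c_0T^{1/4}/\log^3T$.*

*The same bounds hold for rolling buy-and-hold strategies, and for random schedules independent of the targets.*

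So even in a time-homogeneous market, a suitably oscillating horizon can outperform every constant horizon by a power of $T$.

### 4.2. The Doubling Market

Both examples contain a component that punishes schedules with many levels. Let $\lambda=\lceil\log T\rceil$, fix an integer $1\le R\le\lceil\sqrt{\log T}\rceil$, and put

$$J=4\lambda,\qquad \eta=\frac1{2RJ},\qquad D=24R^2J^2=O(\log^3T).$$

We define the *milestones* of a schedule as follows. Set $g_0=1$. The $i$th milestone $t_i$ is the first period with $h_t\ge Dg_{i-1}$, if there is one, and $g_i=h_{t_i}$.

Take a tree of depth $R$ with root $o$, in which each nonleaf has $J$ children labeled $1,\dots,J$. There is one asset per node, so there are at most $2J^R=T^{o(1)}$ assets. Set $\ell_o=2$ and $q_o=1$. For a node $v$ with depth $c\ge1$ and label $j$, set

$$\ell_v=2^c\big(1-\eta(cJ+1-j)\big),\qquad
q_v=\begin{cases}2^{c+1-j}\,T,&c<R,\\ 2^{R+1-J}\,T,&c=R.\end{cases}$$

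Define $Q$ through the invertible change of variables

$$f_v=\frac{\theta_v-x_v}{\ell_v},\qquad m_v=f_v-\sum_{w\text{ child of }v}f_w,\qquad \|\theta-x\|^2=\sum_vq_vm_v^2.$$

We call $m_v$ the *mass* at $v$; then $f_v$ is the mass in the subtree of $v$. Mass represents unwanted risk exposure. Trading an asset $v\ne o$ moves mass between $v$ and its parent at a cost of $\ell_v$ per unit. Trading the root asset removes mass at a cost of 2 per unit.

**Proposition 4.3. *Repeated hedging doubles the cost.*** *Start this market with $x=0$, and hold the target at 2 for the root asset and 0 for the others. Suppose the schedule has an $R$th milestone and $g_R\le T^2$. Then strategy (2) pays at least $2^{R-2}$ in trading costs.*

The target can be reached at once for a cost of 2. The heuristic instead finds it slightly cheaper to pass the exposure to a less risky child. Removing it from there costs about twice as much, and the same choice recurs at the next milestone. The $J$ labels provide a tempting child for whichever divisor the schedule uses.

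## 5. Dual Bounds

Proposition 3.2 bounds the gap between a heuristic and $\Lambda^F$. In the worst case, most of this gap is due to the heuristic, which treats its own recent trades as sunk.

To avoid this, use levels with $B=2$ and $L=\lceil\log T\rceil+1$. Set $\nu(0)=L$, and let $s(t)$ be the latest $s<t$ with $\nu(s)\ge\nu(t)$. The *anchored strategy* is

$$x_t=\arg\min_x\Big\{\tfrac12\|\theta_t-x\|^2+2^{-\nu(t)}\kappa(x-x_{s(t)})\Big\}.\tag{3}$$

It solves a problem of the same size as (2). Its loss is still computed from its actual trades.

**Proposition 5.1. *Quality of the foresight bound.***

1. *In every market, the anchored strategy has expected loss at most $10(\lceil\log T\rceil+1)\Lambda^F$.*
2. *For large $T$, there is a market with $T^{o(1)}$ assets in which $\Lambda^*/\Lambda^F\ge c_0\log T/\log\log T$.*

## 6. Conclusion

In the mean-variance model, tuning a common divisor reduces the worst-case ratio of the one-step heuristic to $2^{\sqrt{\log T}}$, up to logarithmic factors, and no further. Changing the position from which costs are measured reduces it to $O(\log T)$.

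These results are asymptotic, and the examples use highly ill-conditioned covariance matrices. They do not conflict with the good performance Brown and Smith observed on calibrated models. We have not treated asset-specific divisors, and the exact constant in the exponent for random-walk targets remains open.

## References

[1] Altschuler, J. M., P. A. Parrilo. 2023. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. Preprint.

[2] Argue, C. J., A. Gupta, G. Guruganesh. 2020. Dimension-free bounds for chasing convex functions. *Proc. COLT*. arXiv:2005.14058.

[3] Argue, C. J., A. Gupta, G. Guruganesh, Z. Tang. 2020. Chasing convex bodies with linear competitive ratio. *Proc. SODA*.

[4] Brown, D. B., J. E. Smith. 2011. Dynamic portfolio optimization with transaction costs: Heuristics and dual bounds. *Management Science* **57**(10), 1752–1770.

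[5] Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* **58**(4), 785–801.

[6] Gârleanu, N., L. H. Pedersen. 2013. Dynamic trading with predictable returns and transaction costs. *Journal of Finance* **68**(6), 2309–2340.

[7] Goel, G., Y. Lin, H. Sun, A. Wierman. 2019. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. *Proc. NeurIPS*. arXiv:1905.12776.

[8] Imase, M., B. M. Waxman. 1991. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics* **4**(3), 369–384.

[9] Kalyanasundaram, B., K. Pruhs. 1993. Online weighted matching. *Journal of Algorithms* **14**(3), 478–488.

[10] Luby, M., A. Sinclair, D. Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* **47**(4), 173–180.

[11] Mei, X., F. J. Nogales. 2015. Portfolio selection with proportional transaction costs and predictability. UC3M Working Paper 15-21.

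[12] Muhle-Karbe, J., M. Reppen, H. M. Soner. 2017. A primer on portfolio choice with small transaction costs. *Annual Review of Financial Economics* **9**. arXiv:1612.01302.

[13] Rebegoldi, S., L. Rondi. 2025. A counterexample to convergence for multiscale decompositions. arXiv:2503.00556.

[14] Sellke, M. 2020. Chasing convex bodies optimally. *Proc. SODA*.

[15] Tadmor, E., S. Nezzar, L. Vese. 2004. A multiscale image representation using hierarchical $(BV,L^2)$ decompositions. *Multiscale Modeling and Simulation* **2**(4), 554–579.

## A. Appendix

### A.1. Proofs for Section 3

**Proof of Proposition 3.1.** Take initial wealth 1, gross risk-free return 1, and initial risky holdings $\pi=\mathbf 1/(2n)$. The market state is the history of targets.

Under (2), $\|\theta_t-x_t\|\le\|\theta_t-x_{t-1}\|$, so positions are bounded uniformly in $h$. We can therefore fix $\varepsilon>0$ such that $\pi+\varepsilon x$ stays in a compact subset of $\{y>0:\mathbf 1'y<1\}$ whenever $x$ is a target, a position of (2), or a position of a fixed optimal strategy for (1).

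Let the cost rate be $\gamma\varepsilon\rho^2$, and let the gross returns following trade $t$ be

$$\mathbf 1+\gamma\rho^2Q(\pi+\varepsilon\theta_t)+\rho\,Q^{1/2}\omega_t.$$

Here the $\omega_t$ are vectors of independent fair signs, independent of the targets and of each other.

Write the post-trade holdings of any feasible strategy as $\pi+\varepsilon x_t$. Holdings are bounded and drift by $O(\rho)$ between trades. Total costs are therefore $\gamma\varepsilon^2\rho^2\sum_t\kappa(x_t-x_{t-1})+O(\rho^3)$. Using

$$U(w)=U(1)+(w-1)-\tfrac\gamma2(w-1)^2+O(|w-1|^3)$$

and completing the square gives, uniformly over feasible strategies,

$$\mathbb E\,U(\text{terminal wealth})=U(1)+\frac{\gamma\rho^2}2\,\mathbb E\sum_t\|\pi+\varepsilon\theta_t\|^2-\gamma\varepsilon^2\rho^2\,\mathbb E[\text{loss (1)}]+O(\rho^3).$$

The same expansion without costs shows that the first two terms give the frictionless value up to $O(\rho^3)$. Dependence on past $\omega_t$ is independent randomization and cannot reduce the expected loss below $\Lambda^*$. The optimal strategy for (1) is feasible for small $\rho$. This proves part 1.

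By homotheticity, the frictionless continuation value at wealth $w=1+O(\rho)$ equals $U(w)$, plus a function of the market state, plus $O(\rho^3)$. After an affine normalization, the modified one-step objective therefore converges uniformly to the objective in (2). The latter has a unique minimizer, which is continuous in $x_{t-1}$ and $1/h_t\in[0,1]$ and is strictly feasible. By induction on $t$, positions converge on every path, uniformly in $h$. This proves part 2.

Expanding over $h_t$ periods in the same way gives the buy-and-hold objective of §3.1, and hence part 3. □

**Proof of Proposition 3.2.** Fix a path of targets, and let $x^*$ minimize (1) on that path. Let $N^*$ be its trading cost and $S^*$ its tracking loss. It suffices to prove the bounds with $N^*+S^*$ in place of $\Lambda^F$. Put

$$X_t=\theta_t-x_t,\qquad e_t=\theta_t-x_t^*,\qquad d_t=x_t^*-x_t,\qquad a_t=x_t-x_{t-1}.$$

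Write $H_j$ for the divisor at level $j$. The optimality conditions for (2) are

$$h_t\langle X_t,v\rangle\le\kappa(v)\ \text{ for all }v,\qquad h_t\langle X_t,a_t\rangle=\kappa(a_t).\tag{4}$$

For any $s<t$, let $\Delta=d_t-d_s$ and $w=\Delta+a_t$. Since $d_t=X_t-e_t$,

$$\|d_t\|^2-\|d_s\|^2=2\langle X_t,w-a_t\rangle-2\langle e_t,\Delta\rangle-\|\Delta\|^2\le\frac{2\big(\kappa(w)-\kappa(a_t)\big)}{h_t}+\|e_t\|^2.\tag{5}$$

Each period has level at least $j$ with probability $B^{-j}$, so

$$\mathbb E\sum_{\nu(t)\ge j}\|e_t\|^2\le2B^{-j}S^*.\tag{6}$$

*Trading costs.* Let $N_j=\sum_{\nu(t)=j}\kappa(a_t)$ and $M_j=N^*+\sum_{i<j}N_i$. Apply (5) to each $t$ of level at least $j$, taking $s$ to be the previous such period, or 0. Then

$$w=(x_t^*-x_s^*)-(x_{t-1}-x_s).$$

All periods strictly between $s$ and $t$ have level below $j$, so the terms $\kappa(w)$ sum to at most $M_j$. The left sides of (5) telescope to a nonnegative number, and $h_t\ge H_j$. Hence

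$$N_j\le M_j+\frac{H_j}2\sum_{\nu(t)\ge j}\|e_t\|^2.$$

With $H_j=(2B)^j$, (6) gives $\mathbb EM_{j+1}\le2\,\mathbb EM_j+2^jS^*$. By induction,

$$\mathbb EM_j\le2^j\big(N^*+jS^*/2\big).\tag{7}$$

*Tracking loss.* Set $\nu(0)=L$, and let $s(t)$ be the latest $s<t$ with $\nu(s)\ge\nu(t)$. Let $w_t$ be the vector $w$ in (5) for $s=s(t)$, and put $W_j=\sum_{\nu(t)=j}\kappa(w_t)$. As above, $W_j\le M_j$.

Summing (5) along the chain $t,s(t),s(s(t)),\dots,0$ bounds $\|d_t\|^2$ by the sum of $2\kappa(w_r)/h_r+\|e_r\|^2$ over the nonzero members $r$ of the chain.

If $r$ belongs to the chain of $t$, no period in $(r,t]$ has level above $\nu(r)$. A period of level $j$ therefore belongs to at most $B^{j+1}$ chains; for $j=L-1$ this follows from $T\le B^L$. Since $\frac12\|X_t\|^2\le\|d_t\|^2+\|e_t\|^2$, we obtain

$$\mathbb E\sum_t\tfrac12\|X_t\|^2\le2S^*+\sum_{j=0}^{L-1}\Big(\frac{2B^{j+1}}{H_j}\,\mathbb EW_j+2BS^*\Big).\tag{8}$$

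Trading costs are at most $M_L$. Combining (7) and (8) with $B=2^L$, the expected loss is at most

$$B\big[(2L+1)N^*+(L^2/2+2L+1)S^*\big]\le(L+2)^2\,2^{L-1}(N^*+S^*).$$

This proves part 1.

For part 2, lowering levels preserves (6) and (7), so only the count of chains changes. Let $r$ have lowered level $j\le L-2$. Within $B^{j+1}$ periods, either the horizon ends or a period of original level above $j$ occurs. That period keeps a level above $j$ unless fewer than $H_{j+1}$ periods remain. Thus $r$ belongs to at most $B^{j+1}+H_{j+1}\le2^LB^{j+1}$ chains. The bound grows by a factor of at most $2^L$. □

### A.2. Proofs for Section 4

**Proof of Proposition 4.3.** Initially there is unit mass at the root and none elsewhere. We consider only periods up to $t_R$, so all divisors are at most $T^2$.

Given the current divisor $h$ and the post-trade masses, put $p_v=hq_vm_v$. Write $\bar v$ for the parent of $v$, with $p_{\bar o}=0$. The necessary and sufficient optimality conditions for (2) are

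$$|p_{\bar v}-p_v|\le\ell_v,\tag{9}$$

with $p_{\bar v}-p_v=\ell_v$ if $f_v$ increases and $p_{\bar v}-p_v=-\ell_v$ if it decreases. Let $b_c=2^c(1-\eta cJ)$. For $c\ge1$, this is the smallest $\ell_v$ at depth $c$, and $b_c\ge2^{c-1}$.

*Step 1: mass moves only downward.* We show by induction that:

- masses are nonnegative, sum to one, and move only from parents to children;
- if a node $v$ of depth $c$ has ever sent mass, then $p_v\ge b_{c+1}$ when $p$ is computed with the largest divisor so far.

If the current divisor does not exceed all earlier ones, (9) already holds and there is no trade.

Otherwise, solve the restricted problem in which $f_o=1$ and no $f_v$ may decrease. Its solution satisfies $p_{\bar v}-p_v\le\ell_v$ for $v\ne o$, with equality when $f_v$ increases. We check that it satisfies all of (9).

A node with negative mass must just have sent mass to some child. That child has smaller $p$, so it also has negative mass. Continuing leads to a leaf with negative mass, which is impossible. Hence all masses lie in $[0,1]$.

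Let $v$ be a nonleaf of depth $c$, and let $w$ be its child with label $J$. For large $T$, $p_w\le2^{c+2-J}T^3\le2^{c+1}\eta$. Therefore

$$p_v\le\ell_w+p_w\le2^{c+1}\big(1-\eta(cJ+1)\big)+2^{c+1}\eta=2b_c.\tag{10}$$

Leaves also satisfy $p_v\le2^R\eta\le2b_R$. At the root, (10) gives $0\le p_o\le2$, as (9) requires.

A node of depth $c$ that sends mass in this period has $p_v\ge b_{c+1}$. A node that sent mass only earlier retains this bound, since neither its mass nor the largest divisor has fallen.

Now let $v\ne o$ have depth $c$. If $m_v>0$, its parent has sent mass, so $p_v-p_{\bar v}\le2b_c-b_c\le\ell_v$. If $m_v=0$, then $p_v-p_{\bar v}\le0$. Thus (9) holds. The restricted solution is the unique solution of (2), which completes the induction.

*Step 2: most mass advances at each milestone.* Let $\mu_i$ be the mass at depths below $i$ after period $t_i$. By (10), $\mu_1\le2/D$.

Fix $1\le i<R$. Call a node of depth $i$ *old* if it has received mass by period $t_i$. Mass found after $t_{i+1}$ at depths below $i$, or at depth-$i$ nodes that are not old, was at depth below $i$ after $t_i$. Hence

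$$\mu_{i+1}\le\mu_i+(\text{mass at old nodes after }t_{i+1}).$$

Let $w$ be old, with parent $v$ and label $j\ge2$. Let $w'$ be its sibling with label $j-1$, and let $F_v$ be the value of $f_v$ after $t_i$. In a period up to $t_i$ in which $w$ received mass, we had

$$\ell_w\le p_v\le\ell_{w'}+p_{w'}.$$

In that period the divisor was at most $g_i$ and $m_{w'}\le F_v$. Since $\ell_w-\ell_{w'}=2^i\eta$ and $q_{w'}=2q_w$, it follows that $2^i\eta\le2g_iq_wF_v$. After $t_{i+1}$, (10) then gives

$$m_w\le\frac{2^{i+1}}{Dg_iq_w}\le\frac{4F_v}{\eta D}.$$

The values $F_v$ at depth $i-1$ sum to at most one. These old nodes therefore hold at most $4J/(\eta D)$ in total.

A depth-$i$ node with label 1 has $q_w=2^iT$, so by (10) it holds at most $2/(DT)$. There are at most $J^R\le T$ such nodes. Summing over $i$,

$$\mu_R\le R\,\frac{4J/\eta+2}{D}\le\frac{12R^2J^2}{D}=\frac12.$$

At least half the mass has thus entered the leaves, at a cost of at least $2^{R-1}$ per unit. □

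In the next two proofs we combine markets by taking $Q$ block diagonal. Both (1) and (2) then separate across blocks. To give a block *weight* $\omega$, replace $(Q,\theta)$ by $(Q/\omega,\omega\theta)$. This multiplies positions and losses by $\omega$, for the optimal strategy and for every schedule. One-asset blocks have $Q=1$ before weighting.

**Proof of Proposition 4.1.** Use the doubling market of Proposition 4.3 with $R=\lceil\sqrt{\log T}\rceil$. Add one *pulse* asset for each pair of powers of two $\alpha\in[2^{-2\lambda},1]$ and $\tau\in[1,2^\lambda]$. Its target is $\alpha$ for $t\le\tau$ and 0 afterward, and its weight is $1/\min(2\alpha,\tau\alpha^2)$.

For each pulse, either following the target or never trading has weighted loss at most one. Hence $\Lambda^*=O(\log^2T)$.

Fix a schedule and let $G=\Lambda(h)$. First suppose some $h_t>T^2$. Take the pulse with $\alpha\in[2/T^2,4/T^2)$ and $\tau=2^\lambda$. The strategy buys at least $\alpha/2$, so $G\ge1/(2\tau\alpha)\ge T/16$, and both parts follow.

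Now suppose all divisors are at most $T^2$. Let the milestones be $t_1,\dots,t_k$, and set $t_0=1$ and $t_{k+1}=T+1$. We claim that

$$t_{i+1}/t_i\le64D^2G+2,\qquad i=0,\dots,k.\tag{11}$$

For $i=0$, take $\alpha\in(1/(2D),1/D]$ and $\tau=2^\lambda$. This asset is not traded before $t_1$, and its weight is at least $1/(2\alpha)$. So $G\ge(t_1-1)/(8D)$, which implies (11).

For $i\ge1$, take $\alpha\in[2/g_i,4/g_i)$ and $\tau\in[t_i,2t_i)$. The position is at least $1/g_i$ in period $t_i$ and does not fall during the pulse. All divisors before $t_{i+1}$ are below $Dg_i$, so the position remains at least $1/(Dg_i)$ for $\tau<t<t_{i+1}$. The weight is at least $g_i^2/(32t_i)$. Hence

$$G\ge\frac{g_i^2}{32t_i}\cdot\frac{t_{i+1}-2t_i}{2D^2g_i^2},$$

which is (11).

If $k\ge R$, Proposition 4.3 gives $G\ge2^{R-2}$. If $k<R$, multiplying the inequalities (11) gives

$$64D^2G+2\ge T^{1/R}\ge2^{\sqrt{\log T}-1}.$$

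Since $D^2=O(\log^6T)$, part 1 follows.

A nonincreasing schedule has either no milestone or a single milestone at $t=1$. One of the ratios in (11) is then $T+1$, which proves part 2. □

**Proof of Proposition 4.2.** Take $R=\lceil\frac12\sqrt{\log T}\rceil$ and combine the following independent blocks. Here $H$ and $\tau$ range over powers of two with $1\le\tau\le H\le T$, and all signs are fair and independent.

- *The doubling market.* In each period, independently with probability $1/T$, the root target jumps by $\pm2$.
- *A step asset for each $H$.* In each period, independently with probability $1/T$, its target jumps by $\pm1/H$. Its weight is $H$.
- *A walk asset for each $(H,\tau)$.* Its target moves by $\pm\sigma$ every period, where $\sigma=6/(H\sqrt\tau)$. Its weight is $\beta^2/T$, where $\beta=(H^2\tau)^{1/3}$.

Following the target has expected weighted cost 2 in the doubling market and 1 for each step asset. For a walk asset, return to the target every $k=\lceil\beta\rceil$ periods. Since $\sigma=6\beta^{-3/2}$, the unweighted expected loss is at most

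$$T\sigma/\sqrt k+T\sigma^2k/2\le42\,T/\beta^2.$$

Hence $\Lambda^*=O(\log^2T)$.

Fix a schedule and let $G=\Lambda(h)$. In each block with rare jumps, the probability that the only jump occurs in a given period $s$ is at least $1/(eT)$.

*Large divisors cannot be too rare.* Let $A_H(s)$ be the number of consecutive periods, starting at $s$ and ending by $T$, whose divisors are below $H$. After a sole jump at $s$, the step asset is not traded during these periods. Its weighted loss is then at least $A_H(s)/(2H)$. Therefore

$$\frac1T\sum_sA_H(s)\le2eGH\le6GH.\tag{12}$$

*Large divisors cannot be too frequent.* Set $r_0=0$, and let $r_{i+1}$ be the first period $t\ge r_i+\tau$ with $h_t\ge H$. Suppose the last such period is $r_m$.

At each $r_i$, the walk asset is within $1/H$ of its target. A sum of $k$ fair signs has second moment $k$ and fourth moment at most $3k^2$, so by Hölder's inequality its mean absolute value is at least $\sqrt{k/3}$. The expected trading cost in $(r_i,r_{i+1}]$ is therefore at least

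$$\sigma\sqrt{\tau/3}-2/H\ge1/H.$$

It follows that $m\le GTH/\beta^2$.

Every period with $h_t\ge H$ lies in some $[r_i,r_i+\tau)$. So the fraction of $s\in\{1,\dots,T\}$ for which $[s,s+\tau)$ contains such a period is at most

$$\frac{2\tau(m+1)}T\le2(G+1)(\tau/H)^{1/3}.\tag{13}$$

*Good starting periods.* Let $\Gamma$ be the least power of two that is at least $40(G+1)(\lambda+1)$. Call $s\le T/2$ *good* if, for every power of two $H\in[1,T]$:

(a) $A_H(s)\le\Gamma H$;

(b) if $H\ge\Gamma^3$, all divisors in $[s,s+H/\Gamma^3)$ are below $H$.

By (12), Markov's inequality and (13), these conditions fail for a fraction at most $8(G+1)(\lambda+1)/\Gamma\le1/5$ of all periods. Hence at least $T/4$ periods are good.

Let $s$ be good, and let $Y\ge1$ satisfy $4\Gamma^4Y\le T$. Choose a power of two $H\in[Y,2Y)$. Since $\Gamma H<T/2$, condition (a) shows that a divisor of at least $H$ occurs in $[s,s+\Gamma H]$. Condition (b), applied to $2\Gamma^4H$, shows that all divisors in this interval are below $4\Gamma^4Y$. Thus the first divisor from $s$ onward that reaches $Y$ exists and is below $4\Gamma^4Y$.

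Suppose $(4\Gamma^4D)^R\le T$. By induction, the schedule started at any good $s$ has $R$ milestones, with $g_i\le(4\Gamma^4D)^i$. Apply Proposition 4.3 on the event that the root target jumps exactly once, in a good period. The sign of the jump is immaterial by symmetry, so

$$G\ge\frac{2^{R-2}}{4e}.$$

Otherwise,

$$\Gamma>\frac{T^{1/(4R)}}{(4D)^{1/4}}\ge\frac{2^{\frac12\sqrt{\log T}-1}}{(4D)^{1/4}}.$$

Since $\Gamma\le80(G+1)(\lambda+1)$, part 1 follows in both cases.

For part 2, suppose the schedule is nonincreasing and $4\Gamma^4\le T$. Take a good $s$ and $H=\Gamma^3$. Condition (a) implies $h_s\ge H$, whereas (b) implies $h_s<H$. Hence $\Gamma>(T/4)^{1/4}$, which gives the bound.

The targets are martingales, so the results apply to rolling buy-and-hold strategies. Independent random schedules are covered by conditioning on the schedule. □

### A.3. Proof for Section 5

**Proof of Proposition 5.1.** *Part 1.* Use the notation of the proof of Proposition 3.2, now with $a_t=x_t-x_{s(t)}$ and $H_j=2^j$. Relations (4)–(6) and (8) remain valid. Now $w_t=x_t^*-x_{s(t)}^*$, so $W_j\le N^*$. By (8), the expected tracking loss is at most $4L(N^*+S^*)+2S^*$.

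Because $B=2$ and $2^{L-1}\ge T$, the period $s=s(t)$ has strictly higher level than $t$. By (4), or by $X_0=0$, we have $h_t|\langle X_s,v\rangle|\le\kappa(v)/2$ for all $v$. Put $Z=X_t-X_s=(w_t-a_t)+(e_t-e_s)$. Then

$$-\tfrac14\|e_t-e_s\|^2\le\|Z\|^2-\langle Z,e_t-e_s\rangle=\langle Z,w_t-a_t\rangle\le\frac{3\kappa(w_t)-\kappa(a_t)}{2h_t}.$$

Thus $\kappa(a_t)\le3\kappa(w_t)+h_t(\|e_t\|^2+\|e_s\|^2)$. Distinct periods of the same level have distinct anchors, so (6) gives $\mathbb EN_j\le3N^*+2S^*$.

The position $x_t$ is the sum of the $a_r$ over the nonzero members of the chain of $t$. As $t$ increases, each $r$ enters the chain once and leaves it at most once. Actual trading costs are therefore at most $2\sum_jN_j$. The total expected loss is at most

$$10LN^*+(8L+2)S^*\le10L(N^*+S^*).$$

*Part 2.* Let $K$ be the largest integer with $2K^{2K}\le T$, so $K=\Theta(\log T/\log\log T)$. The assets are the leaves of a binary tree of depth $K$. For a nonleaf $v$ of depth $c(v)$, let $\delta_v(x)$ be the total holding in its left subtree minus that in its right subtree. Define a positive definite $Q$ by

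$$\|x\|^2=K^{-1}(\mathbf 1'x)^2+\sum_vK^{-2c(v)-1}\delta_v(x)^2.$$

Choose a leaf uniformly at random, and let $I_j$ be the set of leaves below its depth-$j$ ancestor. Phase $j=1,\dots,K$ lasts $K^{2j}$ periods. During it, the target spreads one unit evenly over $I_j$. After phase $K$ the target stays fixed.

An investor with foresight can buy one unit of the chosen leaf immediately. Her tracking loss in phase $j$ is at most $\frac12K^{2j}\sum_{c\ge j}K^{-2c-1}\le1/K$. Hence $\Lambda^F\le2$.

For a nonanticipative strategy, let $y_j$ be the average position in phase $j$. Write $y_j(I)$ for its total holding in a set $I$, and put $\epsilon_j=1-y_j(I_j)$. With $\theta$ denoting the phase-$j$ target, $\epsilon_j$ is a convex combination of $\mathbf 1'(\theta-y_j)$ and the quantities $\pm\delta_v(\theta-y_j)$ at the ancestors of depth below $j$. By convexity, the tracking loss in phase $j$ is at least $K\epsilon_j^2/2$.

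Selecting a uniformly random period from each phase and applying Jensen's inequality shows that trading costs are at least $\sum_{j<K}\kappa(y_{j+1}-y_j)$. Given the past, $I_{j+1}$ is equally likely to be either half of $I_j$. Therefore

$$\mathbb E\,\kappa(y_{j+1}-y_j)\ge\mathbb E\big[y_{j+1}(I_{j+1})-y_j(I_{j+1})\big]=\tfrac12-\mathbb E\epsilon_{j+1}+\tfrac12\mathbb E\epsilon_j.$$

Adding the two kinds of loss,

$$\Lambda^*\ge\frac{K-1}2+\sum_{j=1}^K\mathbb E\Big[\frac K2\epsilon_j^2-\frac32|\epsilon_j|\Big]\ge\frac{K-1}2-\frac98.\qquad\square$$
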